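# A Damped-Oscillator Proof of Saturated Hybrid Position and Heading Tracking on SE(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter gives a short proof of the theorem of Martins, Cardeira, and Oliveira on robust global asymptotic and semi-global exponential tracking with bounded thrust and torque. The controller is unchanged and no hypothesis is added. As in the original proof, "global" covers every vehicle state, provided that the filters start within their saturation level and the path-lifting memory is not initially orthogonal to the error quaternion. The reference is bounded and stays away from free fall, and the actuator limits hold under the original inequalities on the design parameters. The proof rests on one observation: after a linear change of variables, the saturated position loop is a damped oscillator, just as the attitude loop is. One elementary energy lemma, applied twice, then handles both loops and their coupling.

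## I. Introduction

### A. Motivation and Literature Review

A vehicle with a single thrust axis must rotate in order to steer. Its tracking controller therefore usually has two loops: a position loop that requests a thrust direction, and an attitude loop that realizes it. Saturation makes this pair harder to analyze, because bounded feedback loses its effective gain as the errors grow.

Continuous feedback cannot stabilize an attitude globally [2], so global designs are hybrid [3]–[6]. The design in [6] bounds the torque as well as the thrust and achieves global asymptotic tracking. Martins, Cardeira, and Oliveira [1] recently obtained semi-global exponential tracking under both limits. Their main result, [1, Theorem 4], is the subject of this letter.

The proof in [1] constructs a strict Lyapunov function for each loop and a third one for the cascade, with several matrix and weight conditions. It imports boundedness of the cascade from an external-stability theorem for the saturated double integrator [7]. It then transfers the conclusions from modified Rodrigues parameters (MRPs) to SO(3) through two equivalence theorems from [8], which extend the path-lifting theory of [9].

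The tools used below are classical. Adding a small cross term to an energy is a device associated with Chetaev; see Koditschek [10]. The attitude function in [1] is a saturated variant of it. Wang and Tayebi [11] relate exponential decay in ordinary time and in hybrid time through finiteness of the number of jumps. Bounding a cascade through an integrable coupling is a standard growth argument [12]. Yang, Wang, and Tayebi [13] treat the attitude error as an exponentially decaying input to a predictive position loop and obtain semi-global asymptotic stability.

### B. Contributions

This letter reduces the stability analysis in [1] to Lemma 1. The key step is to regard the transformed *velocity* error as the displacement of an oscillator and the argument of the saturation as its momentum. The spring is then linear, and the position loop satisfies the same two inequalities as the attitude loop.

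The lemma allows a decaying input, so the cascade needs neither its own Lyapunov function nor [7]. The filters stay out of the energy. The argument follows the solutions on SO(3) directly, so it needs no auxiliary lifted system and no equivalence theorem. The only imported stability result is the textbook robustness theorem for hybrid systems, on which [1] also relies.

The controller, the coordinates $z_1,z_2$, and the explicit input bounds are due to [1]. The bounds are rederived in condensed form, with the same constants, so that no result of [1] is assumed.

### C. Organization

Section II fixes the notation and proves the energy lemma. Section III describes the tracking problem, and Section IV treats the position loop. Section V treats the attitude loop and proves the main theorem. Section VI concludes, and the Appendix covers the lifting logic. Simulations of the controller can be found in [1].

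## II. Notation and Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix. The closed unit ball of $\mathbb R^n$ is $\mathbb B^n$, and $[w]_\times y=w\times y$.

**Definition 1.** A *saturation of level $M$* is a smooth odd function $\sigma:\mathbb R\to[-M,M]$ with $0<\sigma'\le1$. It acts on vectors componentwise. The *radial saturation of level $M$* is $s_M(w)=Mw/\sqrt{M^2+\|w\|^2}$. □

This includes the saturations of [1]. Either map, say $s$, satisfies $\|s(w)\|\le\|w\|$. On each bounded set it also satisfies $w^\top s(w)\ge c\|w\|^2$ for some $c>0$.

A unit quaternion $q=(q_0,q_1)\in\mathbb S^3$ represents the rotation $R=I+2q_0[q_1]_\times+2[q_1]_\times^2$. The two quaternions of $R$ form the set $\mathcal Q(R)=\{q,-q\}$. The MRP of $q$ is $\vartheta=\varphi(q)=q_1/(1+q_0)$, with $\varphi(-1,0)=\infty$, and $\|\varphi(-q)\|=1/\|\varphi(q)\|$. Put

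$$
\Gamma(\vartheta)=\tfrac14\big((1-\|\vartheta\|^2)I+2[\vartheta]_\times+2\vartheta\vartheta^\top\big),\qquad \beta(\vartheta)=\tfrac14(1+\|\vartheta\|^2).
$$

If $\dot R=R[\omega]_\times$ and $q\in\mathcal Q(R)$ varies continuously, then $\|\dot q\|=\|\omega\|/2$. While $\vartheta$ is finite, the standard identities [14] give

$$
\dot\vartheta=\Gamma(\vartheta)\omega,\qquad \vartheta^\top\Gamma(\vartheta)=\beta(\vartheta)\vartheta^\top,\qquad \|R-I\|=\frac{\sqrt2\,\|\vartheta\|}{\beta(\vartheta)}. \tag{1}
$$

Hybrid systems $(C,F,D,G)$ and their solutions $x(t,j)$ are as in [15]. The *basic conditions* require $C$ and $D$ to be closed. They also require $F$ on $C$ and $G$ on $D$ to be outer semicontinuous, locally bounded, and nonempty-valued, with $F$ convex-valued. A compact set is *pre-asymptotically stable* if it is stable and all solutions starting nearby are bounded and, when complete, converge to it. Its *basin* consists of the points from which all solutions have these last two properties.

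**Fact 1** ([15, Theorems 6.30 and 7.21]). A system satisfying the basic conditions is well-posed. Each of its compact pre-asymptotically stable sets is robustly $\mathcal{KL}$ pre-asymptotically stable on its basin, in the sense of [15, Definition 7.18]. □

In other words, a $\mathcal{KL}$ estimate survives sufficiently small state-dependent perturbations of all four data. This is the meaning of "robust" in [1] and below.

**Lemma 1.** Let $E:\mathbb R^6\to\mathbb R_{\ge0}$ be continuously differentiable and radially unbounded, and let $\gamma,\mu,S>0$. Consider a family of hybrid arcs $\xi=(a,b)\in\mathbb R^3\times\mathbb R^3$, each paired with a signal $f(t)=f_0e^{-\gamma t}\ge0$ such that $\|\xi(0,0)\|+f_0\le S$. Suppose that every jump either leaves $\xi$ unchanged or lowers $E$ by at least $\mu$.

Suppose also that each ball centered at the origin admits constants $c,\ell>0$ such that $c\|\xi\|^2\le E\le\ell\|\xi\|^2$ on the ball and, at almost every flow time at which an arc lies in the ball,

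$$
\dot E\le-c\|b\|^2+2f\sqrt E, \tag{2a}
$$

$$
\tfrac{d}{dt}(a^\top b)\le-c\|a\|^2+\ell\|\xi\|(\|b\|+f). \tag{2b}
$$

Then there are $\kappa,\lambda>0$, common to the family, such that

$$
\|\xi(t,j)\|\le\kappa e^{-\lambda t}\big(\|\xi(0,0)\|+f_0\big).
$$

*Proof.* By (2a), $\dot E\le f(1+E)$, so $\ln(1+E)$ grows by at most $S/\gamma$. All arcs therefore stay in one ball, of radius $\bar S$ say. Take the constants $c,\ell$ of this ball and set

$$
W=E+\varepsilon a^\top b,\qquad \varepsilon=\min\{1/2,\ c,\ c^2/\ell^2,\ \mu/\bar S^2\}.
$$

Since $|a^\top b|\le\|\xi\|^2/2$, the function $W$ does not increase at jumps, and $\frac c2\|\xi\|^2\le W\le2\ell\|\xi\|^2$. During flows, with $\ell_1=2\sqrt\ell+\ell$, two applications of Young's inequality give

$$
\begin{aligned}
\dot W&\le-\tfrac c2\|b\|^2-\varepsilon c\|\xi\|^2+\varepsilon\ell\|\xi\|\|b\|+\ell_1\|\xi\|f\\
&\le-\tfrac{\varepsilon c}{2}\|\xi\|^2+\ell_1\|\xi\|f\ \le\ -2\lambda W+\ell_2f^2,
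\end{aligned}
$$

where $\ell_2=\ell_1^2/(\varepsilon c)$ and $\lambda=\min\{\varepsilon c/(16\ell),\gamma/2\}$. Integration yields $e^{2\lambda t}W(t,j)\le W(0,0)+\ell_2f_0^2/\gamma$, which proves the claim. ∎

## III. Problem Statement

The vehicle has mass $m$ and inertia $J=\operatorname{diag}(J_1,J_2,J_3)\succ0$, and it obeys

$$
\dot p=v,\qquad \dot v=-ge_3+\tfrac Tm Re_3,\qquad \dot R=R[\omega]_\times,\qquad J\dot\omega=(J\omega)\times\omega+\tau. \tag{3}
$$

The actuator limits are $0<T\le T_{\max}$ and $|\tau_i|\le\tau_{\max,i}$ for $i=1,2,3$. The reference prescribes a position $p_d\in\mathbb R^3$ and a unit heading $\nu_d\in\mathbb R^2$.

**Assumption 1.** The reference $r=(p_d,\dot p_d,\ddot p_d,p_d^{(3)},\nu_d,\dot\nu_d)$ stays in a compact set $\Omega_r$ for all $t\ge0$ and satisfies

$$
\dot r\in F_r(r)=\big(\dot p_d,\ \ddot p_d,\ p_d^{(3)},\ K_s\mathbb B^3,\ \dot\nu_d,\ K_{\ddot\nu}\mathbb B^2\big).
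$$

On $\Omega_r$, the horizontal and vertical parts of $\ddot p_d$ have norms at most $K_{a_{1,2}}$ and $K_{a_3}<g$, respectively. Moreover, $\|p_d^{(3)}\|\le K_j$, $\|\nu_d\|=1$, and $\|\dot\nu_d\|\le K_{\dot\nu}$. □

Given a unit thrust direction $\rho$ with $\rho_3>0$, the desired attitude of [1], [5] can be written as

$$
R_d=[\,\upsilon\ \ \ \rho\times\upsilon\ \ \ \rho\,],\qquad \upsilon=\frac{n\times\rho}{\|n\times\rho\|},\qquad n=e_3\times(\nu_d,0). \tag{4}
$$

The horizontal part of $n\times\rho$ is $\rho_3\nu_d$. Thus $\upsilon$ has the prescribed heading and $\|n\times\rho\|\ge\rho_3$. Define $\omega_d$ by $\dot R_d=R_d[\omega_d]_\times$.

**Problem 1.** Show that the controller of [1] makes $(p,v,R,\omega)$ track $(p_d,\dot p_d,R_d,\omega_d)$ from every vehicle state, robustly and within the actuator limits, with an exponential estimate on each bounded set of initial errors. □

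## IV. Filtered Saturated Position Tracking

Fix gains $k_p,k_v,k_f,k_s>0$ and a saturation $\sigma$ of level $M_p<g-K_{a_3}$. Let $\tilde p=p-p_d$ and $\tilde v=v-\dot p_d$. With the filter state $x_f=(u_f,u_s)$, put $\tilde x_p=(\tilde p,\tilde v,x_f)$ and

$$
z_1=\tilde p+k_0\tilde v+\frac{u_f}{k_fk_s},\qquad z_2=\tilde v+\frac{u_f}{k_f}+\frac{u_s}{k_s},\qquad k_0=\frac1{k_f}+\frac1{k_s}.
$$

The position controller of [1] is

$$
\dot u_f=k_f(u_s-u_f),\qquad \dot u_s=k_s(\bar u_p-u_s),\qquad \bar u_p=-\sigma(k_pz_1+k_vz_2). \tag{5}
$$

Its outputs are $T=m\|u\|$ and $\rho=u/\|u\|$, where $u=u_f+ge_3+\ddot p_d$.

The box $X_f=[-M_p,M_p]^6$ is forward invariant for $x_f$, because on it each component relaxes toward a value in $[-M_p,M_p]$. On $\Omega_r\times X_f$,

$$
0<h:=g-K_{a_3}-M_p\le u_3\le\|u\|\le U_u:=\sqrt3M_p+\sqrt{K_{a_{1,2}}^2+(g+K_{a_3})^2}. \tag{6}
$$

Hence (4) is well defined, and (3) gives

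$$
\dot{\tilde p}=\tilde v,\qquad \dot{\tilde v}=u_f+d, \tag{7}
$$

with $d=\|u\|(R-R_d)e_3$. The next theorem treats $d$ as an arbitrary decaying input.

**Theorem 1.** For all $\gamma,S>0$ there are $\kappa,\lambda>0$ with the following property. If $d$ is measurable, $\|d(t)\|\le d_0e^{-\gamma t}$, and $\|\tilde x_p(0)\|+d_0\le S$, then the solution of (5), (7) satisfies

$$
\|\tilde x_p(t)\|\le\kappa e^{-\lambda t}\big(\|\tilde x_p(0)\|+d_0\big).
$$

*Proof.* Differentiation gives $\dot z_1=z_2+k_0d$ and $\dot z_2=\bar u_p+d$. Set $a=z_2$, $b=-k_pz_1-k_vz_2$, and $k_d=k_v+k_pk_0$. Then

$$
\dot a=\sigma(b)+d,\qquad \dot b=-k_pa-k_v\sigma(b)-k_dd. \tag{8}
$$

This is a forced oscillator with displacement $a$, momentum $b$, and energy

$$
E=\frac{k_p}2\|a\|^2+\sum_{i=1}^3\int_0^{b_i}\sigma(s)\,ds.
$$

The energy is radially unbounded. Since $0<\sigma'\le1$, one has $\sigma(y)^2=2\int_0^y\sigma\sigma'\le2\int_0^y\sigma\le y^2$, and therefore

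$$
k_p\|a\|^2+\|\sigma(b)\|^2\le2E\le k_p\|a\|^2+\|b\|^2.
$$

In particular, $E$ has quadratic upper and lower bounds on each ball. Along (8),

$$
\begin{aligned}
\dot E&=-k_v\|\sigma(b)\|^2+(k_pa-k_d\sigma(b))^\top d,\\
\tfrac d{dt}(a^\top b)&=-k_p\|a\|^2+(b-k_va)^\top\sigma(b)+(b-k_da)^\top d.
\end{aligned}
$$

By the Cauchy–Schwarz inequality, (2a) and (2b) hold with $f_0=(k_p+k_d^2)^{1/2}d_0$. There are no jumps, so Lemma 1 gives the required bound for $(a,b)$.

The filters form a Hurwitz linear system with input $\sigma(b)$. Variation of constants gives a bound of the same form for $x_f$, after taking $\lambda<\min\{k_f,k_s\}$. Finally, $\tilde x_p\mapsto(a,b,x_f)$ is a linear isomorphism. ∎

**Remark 1.** The term $k_0d$ in $\dot z_1$ is missing from the transformed cascade in the proof of [1, Theorem 3]. In the argument above it only changes the constant $k_d$. □

## V. Saturated Global Trajectory Tracking

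Since $\dot u=k_f(u_s-u_f)+p_d^{(3)}$, both $R_d$ and $\omega_d$ are continuous functions on the compact set $\Omega_r\times X_f$. Thus $\omega_d$ is bounded whatever the position error may be, and the stability proof needs nothing more. The explicit constants that follow serve only to certify the torque limit.

Let $\mathcal N(L,A_1,A_2)=(A_1/L,\ A_2/L+3A_1^2/L^2)$ and define

$$
\begin{aligned}
U_{\dot u}&=2\sqrt3M_pk_fU_l+K_j,\qquad U_{\ddot u}=2\sqrt3M_pk_f(k_fU_l+k_s)+K_s,\\
(U_{\dot\rho},U_{\ddot\rho})&=\mathcal N(h,U_{\dot u},U_{\ddot u}),\qquad L_0=h\big/\sqrt{h^2+(\sqrt2M_p+K_{a_{1,2}})^2},\\
(U_{\dot\upsilon},U_{\ddot\upsilon})&=\mathcal N\big(L_0,\ U_{\dot\rho}+K_{\dot\nu},\ U_{\ddot\rho}+2U_{\dot\rho}K_{\dot\nu}+K_{\ddot\nu}\big),\\
U_{\omega_d}&=\sqrt{U_{\dot\rho}^2+U_{\dot\upsilon}^2},\qquad U_{\dot\omega_d}=U_{\dot\rho}U_{\dot\upsilon}+\sqrt{U_{\ddot\rho}^2+U_{\ddot\upsilon}^2}.
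\end{aligned}
$$

Here $U_l=1$. If $x_f(0)=0$, one may instead take $U_l=(k_f/k_s)^{k_f/(k_s-k_f)}$, read as $e^{-1}$ when $k_f=k_s$.

**Lemma 2** (the bounds of [1, Lemma 1]). If Assumption 1 holds and $x_f(0)\in X_f$, then $\|\omega_d\|\le U_{\omega_d}$ and $\|\dot\omega_d\|\le U_{\dot\omega_d}$ for every choice of $\dot r\in F_r(r)$.

*Proof.* On $X_f$, both $\|u_s-u_f\|$ and $\|\bar u_p-u_s\|$ are at most $2\sqrt3M_p$. If $x_f(0)=0$, then $u_s-u_f$ is the convolution $\dot\psi*\bar u_p$, where $\psi(t)=k_s\int_0^te^{-k_f(t-s)-k_ss}ds$. This function rises from zero to the second value of $U_l$ and then decreases to zero, so $\int_0^\infty|\dot\psi|=2U_l$. In both cases $\|u_s-u_f\|\le2\sqrt3M_pU_l$, and (5) gives $\|\dot u\|\le U_{\dot u}$ and $\|\ddot u\|\le U_{\ddot u}$.

Next, let $w=ly$ with $\|y\|=1$, $l\ge L>0$, $\|\dot w\|\le A_1$, and $\|\ddot w\|\le A_2$. The orthogonal decomposition $\dot w=\dot ly+l\dot y$ gives $|\dot l|\le A_1$ and $\|\dot y\|\le A_1/L$. From $\ddot w=\ddot ly+2\dot l\dot y+l\ddot y$, the part of $\ddot y$ orthogonal to $y$ has norm at most $A_2/L+2A_1^2/L^2$. Also $y^\top\ddot y=-\|\dot y\|^2$. Thus $\mathcal N(L,A_1,A_2)$ bounds $(\|\dot y\|,\|\ddot y\|)$.

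Apply this first to $w=u$ and then to $w=n\times\rho$, whose norm is at least $\rho_3\ge L_0$. The first two derivatives of $\rho$ and $\upsilon$ are then bounded by the constants named after them.

Finally, put $\zeta=\rho\times\upsilon$ and write $\omega_d=(w_1,w_2,w_3)$. The equation $\dot R_d=R_d[\omega_d]_\times$ gives $\|\dot\rho\|^2=w_1^2+w_2^2$, $\|\dot\upsilon\|^2=w_2^2+w_3^2$, and

$$
\begin{aligned}
\omega_d&=(-\zeta^\top\dot\rho,\ \upsilon^\top\dot\rho,\ \zeta^\top\dot\upsilon),\\
\dot\omega_d&=(-\zeta^\top\ddot\rho,\ \upsilon^\top\ddot\rho,\ \zeta^\top\ddot\upsilon)+(w_2w_3,\,-w_1w_3,\,-w_1w_2).
\end{aligned}
$$

The last vector has norm at most $\|\dot\rho\|\|\dot\upsilon\|$, and both bounds follow. ∎

Let $\tilde R=R_d^\top R$, $\bar\omega=\tilde R^\top\omega_d$, and $\tilde\omega=\omega-\bar\omega$. The algorithm in the Appendix, with parameters $\delta>0$ and $\alpha\in(0,1)$, supplies an MRP $\tilde\vartheta$ of $\tilde R$. On its flow set, $\|\tilde\vartheta\|\le1+\delta$, and hence $\beta(\tilde\vartheta)\le\bar\beta:=(1+(1+\delta)^2)/4$. For $k_\vartheta,k_\omega,M_\vartheta,M_\omega>0$, the torque of [1] is

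$$
\tau=-\beta(\tilde\vartheta)s_\vartheta-s_\omega-(J\bar\omega)\times\bar\omega+J\tilde R^\top\dot\omega_d, \tag{9}
$$

where $s_\vartheta=s_{M_\vartheta}(k_\vartheta\tilde\vartheta)$ and $s_\omega=s_{M_\omega}(k_\omega\tilde\omega)$. Substitution into (3) cancels $\dot\omega_d$ and leaves

$$
\dot{\tilde R}=\tilde R[\tilde\omega]_\times,\qquad J\dot{\tilde\omega}=\Delta-\beta(\tilde\vartheta)s_\vartheta-s_\omega, \tag{10}
$$

with $\Delta=(J\omega)\times\tilde\omega+(J\tilde\omega)\times\bar\omega+J(\tilde\omega\times\bar\omega)$. In $\tilde\omega^\top\Delta$, the first term vanishes and the other two are opposite triple products. Consequently,

$$
\tilde\omega^\top\Delta=0,\qquad \|\Delta\|\le\|J\|\big(\|\tilde\omega\|+3\|\omega_d\|\big)\|\tilde\omega\|. \tag{11}
$$

The closed loop $\mathcal H_R$ of [1] has the state

$$
x=(r,\tilde x_p,\hat q,m^*,\tilde R,\tilde\omega)\in\chi:=\Omega_r\times(\mathbb R^6\times X_f)\times\mathbb S^3\times\{\pm1\}\times\mathrm{SO}(3)\times\mathbb R^3.
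$$

It flows according to $F_r$, (5), (7), and (10), with the lifting memory $(\hat q,m^*)$ held constant. The sets $C,D$ and the jumps are given in the Appendix. Jumps change only the memory.

Put $\tilde x_a=(\tilde R-I,\tilde\omega)$. The compact target set and the distance to it are

$$
\mathcal A_R=\{x\in\chi:\tilde x_p=0,\ \tilde x_a=0\},\qquad |x|_{\mathcal A_R}^2=\|\tilde x_p\|^2+\|\tilde x_a\|^2.
$$

Let $\eta=1-|\hat q^\top q|$, where $q$ is either element of $\mathcal Q(\tilde R)$. The basin stated in the proof of [1, Theorem 4], to which the word "global" refers, is

$$
\mathcal B=\{x\in\chi:\eta<1\}.
$$

It contains $C$ and restricts only the initial memory.

**Theorem 2.** Under Assumption 1, for each $S>0$ there are $\kappa,\gamma,\bar j>0$ such that every solution of $\mathcal H_R$ starting in $\mathcal B$ with $\|\tilde x_a(0,0)\|\le S$ has at most $\bar j$ jumps and satisfies

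$$
\|\tilde x_a(t,j)\|\le\kappa e^{-\gamma t}\|\tilde x_a(0,0)\|.
$$

*Proof.* By Lemma 3(ii) in the Appendix, discarding at most two initial jumps leaves a solution in $C$. There, (1) shows that the norms of $\tilde x_a$ and of $(a,b)=(\tilde\vartheta,J\tilde\omega)$ agree up to fixed factors. Take the energy

$$
E=\tfrac12b^\top J^{-1}b+P(\|a\|),\qquad P(s)=\frac{M_\vartheta}{k_\vartheta}\Big(\sqrt{M_\vartheta^2+k_\vartheta^2s^2}-M_\vartheta\Big).
$$

It is radially unbounded, has quadratic upper and lower bounds on each ball, and satisfies $\nabla_aE=s_\vartheta$. By Lemma 3(ii), a jump either preserves $(a,b)$ or lowers $E$ by at least $P(1+\delta)-P(1)>0$. Since $s_\vartheta$ is parallel to $a$, equations (1), (10), and (11) give

$$
\begin{aligned}
\dot E&=-\tilde\omega^\top s_\omega,\\
\tfrac d{dt}(a^\top b)&=-\beta(a)\,a^\top s_\vartheta+b^\top\Gamma(a)\tilde\omega+a^\top(\Delta-s_\omega).
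\end{aligned}
$$

On each ball, the norms of $\Gamma(a)\tilde\omega$, $\Delta$, and $s_\omega$ are bounded by a constant times $\|b\|$. Thus (2a) and (2b) hold with $f=0$, and Lemma 1 gives the exponential estimate. That estimate bounds $\int\|\tilde\omega\|\,dt$ uniformly, so Lemma 3(iii) bounds the number of jumps. ∎

The main result now follows by inserting Theorem 2 into Theorem 1.

**Theorem 3** ([1, Theorem 4]). Let Assumption 1 hold. Let all gains, all saturation levels, and $\delta$ be positive, with $M_p<g-K_{a_3}$ and $\alpha\in(0,1)$.

**(a)** The system $\mathcal H_R$ is well-posed.

**(b)** On $\mathcal B$, the set $\mathcal A_R$ is globally asymptotically and semi-globally exponentially stable. Precisely, for each $S>0$ there are $\kappa,\lambda>0$ such that every solution starting in $\mathcal B$ with $|x(0,0)|_{\mathcal A_R}\le S$ satisfies

$$
|x(t,j)|_{\mathcal A_R}\le\kappa e^{-\lambda(t+j)}|x(0,0)|_{\mathcal A_R}. \tag{12}
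$$

For each reference in Assumption 1, every maximal solution from $\mathcal B$ is defined for all $t\ge0$.

**(c)** The stability is robust. For every $\bar\alpha\in[\alpha,1)$, the compact set $\mathcal A_R\cap\{\eta\le\bar\alpha\}$ is robustly $\mathcal{KL}$ pre-asymptotically stable on a basin containing $\mathcal B$. These sets exhaust $\mathcal A_R\cap\mathcal B$.

**(d)** Suppose that the design inequalities from [1, Theorems 1 and 2] hold, namely

$$
mU_u\le T_{\max},\qquad \bar\beta M_\vartheta+M_\omega+\tfrac12|J_k-J_l|U_{\omega_d}^2+J_iU_{\dot\omega_d}\le\tau_{\max,i} \tag{13}
$$

whenever $\{i,k,l\}=\{1,2,3\}$. Then $0<mh\le T\le T_{\max}$ along every solution. Moreover, $|\tau_i|\le\tau_{\max,i}$ whenever the lifting algorithm produces an output, that is, on $C$.

*Proof.* (a) On $C$, the flow map is the sum of a continuous function and a fixed compact convex set. Lemma 3(i) supplies the remaining basic conditions, and Fact 1 applies.

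(b) By (6) and Theorem 2,

$$
\|d(t)\|\le U_u\|\tilde R-I\|\le U_u\kappa e^{-\gamma t}\|\tilde x_a(0,0)\|.
$$

Neither $\tilde x_p$ nor $d$ changes at jumps, so Theorem 1 applies. Together, the two theorems give (12) with $e^{-\lambda t}$ in place of $e^{-\lambda(t+j)}$. Since $j\le\bar j$, multiplying the constant by $e^{\lambda\bar j}$ gives (12). As $S$ is arbitrary, stability and attraction from all of $\mathcal B$ follow.

A solution can jump from any point of $D$. It can flow from any point of $\chi\setminus D$, because the inequalities defining $C$ are strict there and the differential equations preserve $\chi$ for the given reference. A maximal solution is bounded and has finitely many jumps, so it cannot end at a finite time.

(c) The function $|x|_{\mathcal A_R}+\max\{\eta-\bar\alpha,0\}$ is continuous, has compact sublevel sets in $\chi$, and vanishes exactly on the stated set. Along a solution from $\mathcal B$, its second term never increases and is zero once $t>0$ or $j\ge2$, by Lemma 3(ii). The function therefore obeys an estimate of the form (12). Since $\mathcal B$ is a neighborhood of the set in $\chi$, the set is pre-asymptotically stable and its basin contains $\mathcal B$. Fact 1 gives robustness.

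(d) The thrust bounds are (6). By Lemma 2 and $|\bar\omega_k\bar\omega_l|\le\|\omega_d\|^2/2$, the $i$th components of the four terms in (9) are bounded in magnitude by the four corresponding terms in (13). ∎

**Remark 2.** The set $\mathcal B$ cannot be replaced by $\chi$ for the unmodified algorithm. Take $\tilde R=I$, $\tilde p\ne0$, and $\hat q$ with zero scalar part. This state lies in the flip set $D_m$ for both values of $m^*$, so one solution flips forever and never flows.

A priority rule removes this exception. Replace $D_m$ by the closed set $D_m\cap\{\eta\le\alpha\}$, which leaves $D$ unchanged and preserves the basic conditions. Every solution of the new system solves $\mathcal H_R$. Those starting with $\eta=1$ begin with a reset, which takes them into $\mathcal B$. Thus (12) holds on all of $\chi$, and Fact 1 applies to $\mathcal A_R$ itself. □

## VI. Conclusion

Both loops of the controller in [1] are damped oscillators. The attitude oscillator is unforced and loses energy at every MRP switch. The position oscillator is forced by a signal bounded by a multiple of the attitude error. Lemma 1 covers both, and counting jumps turns decay in ordinary time into decay in hybrid time. This proves the tracking theorem with its original basin, gain range, and actuator bounds.

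## Appendix: Hybrid Dynamic Path-Lifting Algorithm

The algorithm is that of [1], [8], built on [9]. Let $\Phi=\operatorname{argmax}\{\hat q^\top q:q\in\mathcal Q(\tilde R)\}$ and $\tilde\vartheta=\varphi(m^*\Phi)$. The system flows, and outputs $\tilde\vartheta$, on

$$
C=\{x\in\chi:\eta\le\alpha,\ \|\tilde\vartheta\|\le1+\delta\}.
$$

The jump set is $D=D_q\cup D_m$, with two kinds of jump:

- a *reset* $\hat q^+\in\Phi$, allowed on $D_q=\{x\in\chi:\eta\ge\alpha\}$;
- a *flip* $(m^*)^+=-m^*$, allowed on $D_m=\{x\in\chi:\|\tilde\vartheta\|\ge1+\delta\}$.

Where $\eta=1$, the map $\Phi$ has two values, and $x\in D_m$ means that at least one of them qualifies. This convention makes $D_m$ closed.

**Lemma 3.**

(i) The sets $C$ and $D$ are closed and cover $\chi$. The output $\tilde\vartheta$ is continuous on $C$. The jump map is outer semicontinuous, locally bounded, and nonempty-valued on $D$.

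(ii) In $\mathcal B$, a reset preserves $\tilde\vartheta$ and sets $\eta=0$, while a flip preserves $\eta$ and makes $\|\tilde\vartheta\|<1$. A solution starting in $\mathcal B$ enters $C$ before flowing, after at most two jumps, and stays there. During flows, $\dot{\tilde\vartheta}=\Gamma(\tilde\vartheta)\tilde\omega$.

(iii) Along a solution in $C$,

$$
j\le2+\Big(\frac1{2\alpha}+\frac{\bar\beta}\delta\Big)\int_0^t\|\tilde\omega(s)\|\,ds.
$$

*Proof.* (i) The function $\eta$ is continuous. The map $\Phi$ has a closed graph and compact range, and it is single-valued and continuous on $\mathcal B\supset C$. Hence $C$, $D_q$, and $D_m$ are closed, and they cover $\chi$ by definition. The jump map is locally bounded, and its graph is the union of the closed graphs of the reset and the flip.

(ii) A reset does not change $\Phi$, and a flip inverts $\|\tilde\vartheta\|$. This gives the first assertion. It follows that jumps from $C$ land in $C$, that successive jumps without flow are of different kinds, and that one jump of each kind leads into $C$. No flow is possible outside the closed set $C$. During flows, $m^*\Phi$ is a continuous quaternion of $\tilde R$, so (1) applies.

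(iii) Between two resets, the flow must raise $\eta$ from $0$ to $\alpha$, at a rate of at most $\|\tilde\omega\|/2$. Between two flips, it must raise $\|\tilde\vartheta\|$ by at least $\delta$, at a rate of at most $\bar\beta\|\tilde\omega\|$ by (1). Adding the two counts gives the bound. ∎
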